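# EIGHT MOTIFS MATCH EVERY INVARIANT ENCODER IN NETWORK CHANGE-POINT LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectra, graph kernels and graph-level neural embeddings ignore vertex names. We determine how much of a network change any such representation can keep. The baseline is a block model with a bounded number of supplied groups, and the change is an arbitrary matrix. Let $\lambda\ge1$ bound $n$ times the largest squared standardized edge jump, and let $\kappa^2$ be the signal in the signed counts of eight motifs with at most four edges. We prove that the squared Hellinger distance between the two unlabeled snapshot laws lies between $c\lambda^{-4}\min\{1,\kappa^2\}$ and $\exp(C\lambda)\kappa^2$. The exponential dependence is necessary. For bounded $\lambda$, one motif encoder therefore localizes every individual change at the best order available to any permutation-invariant procedure, including procedures that know the change matrix. For a jump of size $\delta$ from homogeneous density $p$, with $D$ edge coordinates and $T$ snapshots, the worst-case rate is $\min\{T,D^2p^2/\delta^4\}$. We also obtain a quasirandomness criterion, valid against all tests, for inhomogeneous random graphs.

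## 1 INTRODUCTION

A representation can help locate a change only if it keeps information about that change. Anonymous (2027) makes this precise for aligned linear aggregations of labeled Bernoulli networks. With $D=\binom n2$, edge probabilities of order $\rho$ and Frobenius jump $\delta$, the labeled benchmark in that paper is

$$\min\left\{T,\ \frac{\rho}{\delta^2}+\frac{D\rho^2}{T\delta^4}\right\}.\tag{1}$$

For nonlinear encoders, the same paper gives an upper bound in terms of a retained mean signal, but no way to evaluate or maximize that signal. Its spectral encoder behaves in experiments much as it does under no change. The paper also points out that a compressed snapshot may keep information in its distribution after its mean has lost the change.

Many nonlinear encoders share one property: renaming the vertices leaves their output unchanged. We ask what the best encoder with this property can do. For bounded $\lambda$, the optimal localization error for each individual change is of order

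$$\min\{T,\ 1/\kappa^2\},\tag{2}$$

down to unit resolution, where $\kappa^2$ is an explicit sum over eight small motifs. Additional depth, width, training data or computation can improve (2) only by a constant factor.

**Contributions.** The main result is Theorem 1, which compares all the information in an unlabeled snapshot with the mean shift of the motif counts. It is nonasymptotic, has no additive error, and places no rank or regularity condition on the change. Theorem 2 turns it into matching localization bounds. Proposition 3 shows that the factor $\exp(C\lambda)$ has the right form. Section 4 evaluates the rate for standard changes, derives the minimax cost of losing labels, and treats graphons.

**Related work and scope.** The closest result is by Dan (2026), who shows that order $t^{-3}$ unaligned graphs are needed to test a planted alternative of strength $t<1$, and that signed triangles attain this order. The cubic exponent in Table 1 is thus already known. Theorem 1 gives the corresponding answer for every change matrix.

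The expansion in signed subgraph counts is classical (Janson, 1994). Cycle counts describe limiting likelihood ratios in planted partition models (Mossel et al., 2015; Banerjee, 2018), and signed quadrilaterals attain detection boundaries in mixed-membership models (Jin et al., 2021). Yu et al. (2024) and Bangachev & Bresler (2025) find small motif families that are optimal among constant-degree polynomials, for planted subgraphs and for several block-model families respectively. They allow stronger perturbations than we do, whereas our comparison is with all functions of the graph. The control of other subgraphs by four-cycles comes from Chung et al. (1989) and, for signed kernels, Lovász (2011).

In change-point analysis, Chen et al. (2026) study vertex misalignment in two network time-series models. Ali (2026) reports benchmarks on which invariant detectors, including that of Huang et al. (2020), do not differ significantly from two simple counts.

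## 2 MODEL AND MOTIF ENCODER

The snapshots $Y_1,\dots,Y_T\in\{0,1\}^D$ have independent coordinates. Their mean is $p_1$ through time $\tau\in[\eta T,(1-\eta)T]$ and $p_2=p_1+\Delta$ afterwards. We write $\delta^2=2\|\Delta\|^2$.

The vertices are divided into supplied groups $V_1,\dots,V_K$ of sizes $n_a\ge\max\{\gamma n,6\}$. A *cell* is the set of edges joining a given pair of groups, possibly equal. The baseline $p_1$ is constant on cells, with values in $[1/n,1/2]$. The vector $p_2\in[0,1]^D$ is arbitrary. Put

$$\sigma_e^2=p_{1,e}(1-p_{1,e}),\qquad Z_e=\frac{Y_e-p_{1,e}}{\sigma_e},\qquad A_e=\frac{\Delta_e}{\sigma_e},$$

and let $\lambda\ge1$ satisfy

$$\max_e A_e^2\le\lambda/n.\tag{3}$$

Constants $c,C$ depend only on $\gamma$ and $\eta\in(0,1/2)$.

Bounded $\lambda$ covers every change with $|\Delta_e|\lesssim p_{1,e}$ in networks of bounded mean degree. At any density, it covers evenly spread changes with $\delta^2\lesssim n\rho$. Once $\delta^2\gg n\rho$, the benchmark (1) is already below one snapshot.

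Let $\Gamma$ be the group of permutations that preserve each $V_a$. A procedure is *invariant* if the law of its output is unchanged when each snapshot is relabeled by its own element of $\Gamma$. This includes any scan of spectra or of graph-level neural embeddings that use the groups as node features. The case $K=1$ is the fully unlabeled one.

Let $P$ and $Q$ be the two snapshot laws, and let $\bar Q$ be the average of $Q$ over $\Gamma$. The information in an unlabeled snapshot is

$$h^2=\sum_y\Big(\sqrt{P(y)}-\sqrt{\bar Q(y)}\Big)^2 .$$

By data processing, this is the largest squared Hellinger distance that an invariant encoder can retain.

The *motifs* are the following eight graphs:

- the edge, the wedge (two-edge path), the three-edge path, the three-edge star and the triangle;
- the four-edge star and the four-cycle;
- two disjoint edges.

For an edge set $H$, write $Z_H=\prod_{e\in H}Z_e$, define $A_H$ likewise, and let $\bar A_H$ be the average of $A_H$ over the $\Gamma$-orbit of $H$. The *motif encoder* $\Psi$ has one coordinate for each orbit $O$ of motifs:

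$$\Psi_O=|O|^{-1/2}\sum_{H\in O}Z_H,\qquad \kappa^2=\|\mathbb E_Q\Psi-\mathbb E_P\Psi\|^2=\sum_{H\text{ a motif}}\bar A_H^2.\tag{4}$$

Its dimension is at most $8K^5$. Under $P$ it is centered with identity covariance.

## 3 RETAINED INFORMATION AND OPTIMAL LOCALIZATION

**Theorem 1 (Eight-motif theorem).** *For every baseline and change in Section 2,*

$$c\lambda^{-4}\min\{1,\kappa^2\}\ \le\ h^2\ \le\ \exp(C\lambda)\,\kappa^2.\tag{5}$$

The absence of an additive error matters. A long sequence can exploit very small per-snapshot information, so a statement that $h\to0$ would not determine a localization rate.

**Theorem 2 (Optimal localization of each change).**

*(a) Fix $p_1,p_2$ and put $u=\lfloor\min\{cT,\exp(-C\lambda)/\kappa^2\}\rfloor$. Every invariant procedure, even one that knows $p_1$ and $p_2$, satisfies*

$$\max_\tau\ \mathbb P_\tau(|\hat\tau-\tau|\ge u/2)\ge1/4 .$$

*(b) There is a procedure that uses only the motif counts, the groups and $\eta$, and that satisfies, for every $p_1,p_2,\tau$ and $u\ge1$,*

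$$\mathbb P_\tau(|\hat\tau-\tau|\ge u)\le C\lambda^4(1+\kappa^{-2})/u .$$

We say that a class has *invariant rate* $R\ge1$ if two things hold. Some invariant procedure has error $O_{\mathbb P}(R)$ uniformly over the class. Every invariant procedure errs by at least $\lfloor cR\rfloor/2$, with probability at least $1/4$, somewhere in the class.

**Proposition 3 (The exponential factor is necessary).** *Let $K=1$, $p_1\equiv1/2$ and $\lambda=64\log k$, where $k\equiv1\pmod 4$ is prime. There are changes satisfying (3) for which, as $n\to\infty$ through multiples of $k$,*

$$h^2\to2,\qquad \limsup\kappa^2\le\lambda^4\exp(-\lambda/32).$$

Thus the largest possible advantage of an unrestricted invariant encoder is $\exp(\Theta(\lambda))$. The encoder that achieves it searches over all partitions, as in the many-community tests of Banks et al. (2016).

**Proof mechanism.** The chi-square divergence is $\sum_{H\ne\emptyset}\bar A_H^2$, a sum over graphs of every size. Five of the motifs have positivity properties that control the relevant norms of $A$ (Lemma 7). Bounded complex vertex weights turn the random permutation into independent sampling exactly, so that coefficients factor over components (Lemma 8). Each component then contributes a factor $\kappa$, and a component with at least four edges contributes $\kappa^2$ (Lemma 9). Induced matchings make the sum converge even for large $\lambda$ (Lemma 10). A permanent inequality handles graphs with order $n$ edges or more (Lemma 11).

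## 4 WHAT VERTEX LABELS PROVIDE

In this section $K=1$ and $p_1\equiv p$. We view $A$ as a symmetric matrix with zero diagonal. Constants in $\asymp$ and in rates may depend on $\lambda$.

**Proposition 4 (Explicit retained signal).** *Let*

$$J=\frac{(\mathbf 1^\top A\mathbf 1)^2}{n^2}+\frac{\|A\mathbf 1\|^4}{n^3}+\frac{(\operatorname{tr}A^3)^2}{n^3}+\frac{(\operatorname{tr}A^4)^2}{n^4},\qquad J_0=\frac{(\operatorname{tr}A^2)^2}{n^3}.$$

*Then $\min\{1,\kappa^2+J_0\}\asymp\min\{1,J+J_0\}$. If the change preserves expected degrees, then $\kappa^2\asymp J+J_0$.*

**Table 1:** Invariant rates, before truncation to $[1,T]$, for large $n$ and $s=\delta^2/\{np(1-p)\}\le c$. The labeled known-direction scale $p/\delta^2$ is of order $1/(ns)$ in every row.

| Change | Leading motif | Invariant rate |
|---|---|---|
| Uniform density shift | edge | $1/(ns)$ |
| $A_{ij}\propto z_i+z_j$, balanced signs $z$ | wedge | $1/(ns^2)$ |
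| Two equal communities, degrees preserved | triangle or wedge | $\min\{s^{-3},\,n/s^2\}$ |
| The $k$-block pattern of Proposition 3 | four-cycle or wedge | $\min\{k^2s^{-4},\,n/s^2\}$ |
| Centered sign pattern of Appendix C.3 | two-edge motifs | $n^2/s^2$ |

Changes that are equally easy with labels can have very different rates without them. The last row is the worst possible.

**Corollary 5 (Minimax cost of invariance).** *Fix $\lambda$ and let $0<\delta^2\le cnp$. The class of all changes with jump $\delta$ that satisfy (3) has invariant rate*

$$\min\{T,\ D^2p^2/\delta^4\}.\tag{6}$$

The labeled benchmark (1) is $o(T)$ once $T\gg1/s$. Invariant procedures need $T\gg n^2/s^2$.

Theorem 1 also applies when vertices are resampled. Let $U:[0,1]^2\to[-1,1]$ be symmetric and measurable. Draw $x_1,\dots,x_n$ independently and uniformly, and join $i,j$ with probability $p+\sqrt{\lambda p(1-p)/n}\,U(x_i,x_j)$, assumed to lie in $[0,1]$. Let $h_U^2$ be the squared Hellinger distance of this graph from $G(n,p)$. Write $t(H,U)=\mathbb E\prod_{ij\in H}U(x_i,x_j)$ and

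$$J(U)=n\,t(\text{edge},U)^2+n\,t(\text{wedge},U)^2+t(\text{triangle},U)^2+t(\text{four-cycle},U)^2 .$$

**Corollary 6 (Quasirandomness against all tests).**

$$c\lambda^{-4}\min\{1,J(U)\}\le h_U^2\le\exp(C\lambda)\{J(U)+1/n\}.$$

*In particular, for bounded $\lambda$ and any sequence of kernels $U_n$, the total variation distance from $G(n,p)$ tends to zero if and only if $J(U_n)\to0$.*

## 5 DISCUSSION

When an invariant detector misses a weak change, the cause could be its architecture or the loss of labels. Theorem 1 separates the two. If $\kappa^2$ is large, eight motifs will find the change. If $T\kappa^2\exp(C\lambda)$ is small, no invariant architecture will, and progress requires more information about vertex identity.

**Limitations.** The baseline must be constant on the supplied cells. We do not characterize changes between two general inhomogeneous networks. The constants depend on the smallest group fraction, so the results do not interpolate to the fully labeled case. Condition (3) is entrywise, which makes (5) weak for large changes on few edges. We treat one change and independent snapshots. The constants are not optimized, and we report no experiments.

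## REFERENCES

I. Ali. A two-count baseline for change detection on dynamic networks. arXiv:2605.29290, 2026.

Anonymous. What structure buys in network change-point localization. Submitted to ICLR, 2027.

D. Banerjee. Contiguity and non-reconstruction results for planted partition models: the dense case. *Electronic Journal of Probability*, 23, 2018.

K. Bangachev and G. Bresler. Graph quasirandomness for hypothesis testing of stochastic block models. Preprint, 2025.

J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13, 2006.

T. Chen et al. Vertex misalignment and changepoint localization in network time series. arXiv:2604.20072, 2026.

F. R. K. Chung, R. L. Graham, and R. M. Wilson. Quasi-random graphs. *Combinatorica*, 9, 1989.

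S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.

S. Huang, Y. Hitti, G. Rabusseau, and R. Rabbany. Laplacian change point detection for dynamic graphs. *KDD*, 2020.

S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Memoirs of the AMS*, 111, 1994.

J. Jin, Z. T. Ke, and S. Luo. Optimal adaptivity of signed-polygon statistics for network testing. *The Annals of Statistics*, 49, 2021.

D. M. Kane, K. Mehlhorn, T. Sauerwald, and H. Sun. Counting arbitrary subgraphs in data streams. *ICALP*, 2012.

L. Lovász. Subgraph densities in signed graphons and the local Simonovits–Sidorenko conjecture. *Electronic Journal of Combinatorics*, 18, 2011.

E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

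X. Yu, I. Zadik, and P. Zhang. Counting stars is constant-degree optimal for detecting any planted subgraph. *COLT*, 2024.

## A PROOF OF THE UPPER BOUND IN THEOREM 1

Let $\pi$ be uniform on $\Gamma$. Then $d\bar Q/dP=\mathbb E_\pi\prod_e(1+A_{\pi e}Z_e)=\sum_H\bar A_HZ_H$. The $Z_H$ are orthonormal under $P$, so

$$h^2\le\chi^2(\bar Q\|P)=\sum_{H\ne\emptyset}\bar A_H^2.\tag{7}$$

We identify an edge set $H$ with the graph it spans, which has $|H|$ edges and $v=v(H)$ vertices.

Put $W=\sqrt{n/\lambda}\,A$, so that $|W_{ij}|\le1$ and $W_{ii}=0$. Give each group its uniform probability measure, with norms $\|\cdot\|_k$ and bilinear pairing $\langle\cdot,\cdot\rangle$. For $i\in V_a$, let $(W_{ab}f)(i)=n_b^{-1}\sum_{j\in V_b}W_{ij}f(j)$. This operator is a contraction in every $L^k$. With Schatten norms $S_k$ and weights $g\in\mathbb C^n$, define

$$w=\max_{a,b}\|W_{ab}\|_{S_2},\quad q=\max_{a,b}\|W_{ab}\|_{S_4},\quad m(g)=\max_{a,b}|\langle g,W_{ab}g\rangle|,\quad d_k(g)=\max_{a,b}\|W_{ab}g\|_k .$$

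We omit $g$ when $g=\mathbf 1$. Note that $\|W_{ab}\|_{\rm op}\le q\le w\le1$, and that the $S_2$ norm of an operator is the $L^2$ norm of its kernel.

For each vertex $i$ of $H$, draw $x_i$ independently and uniformly from the group of $i$. Set

$$t_g(H)=\mathbb E_x\prod_i g(x_i)\prod_{ij\in H}W_{x_ix_j},\qquad t^\circ(H)=\mathbb E_x\,\mathbf 1\{x\text{ injective}\}\prod_{ij\in H}W_{x_ix_j}.$$

Then

$$\bar A_H=(\lambda/n)^{|H|/2}\,\frac{t^\circ(H)}{\mathbb P(x\text{ injective})},\qquad \mathbb P(x\text{ injective})\ge\exp(-v).\tag{8}$$

The orbit of a motif has between $cn^v$ and $n^v$ elements. Its contribution to $\kappa^2$ is therefore within constant factors of

$$\lambda^{|H|}n^{v-|H|}t^\circ(H)^2.\tag{9}$$

### A.1 Motifs control the change matrix

**Lemma 7.** *If $\kappa\le1$, each of the following is at most $C\kappa$:*

$$\sqrt n\,m,\qquad w^2/n,\qquad d_2^2,\qquad n\,d_2^4,\qquad \sqrt n\,d_4^4,\qquad q^4 .$$

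*Proof.* By (9), the sum of $\prod W$ over the injective placements of a motif, with prescribed groups, has modulus at most $C\kappa n^{(v+|H|)/2}$. The edge gives the first bound.

Fix $a,b$. For $i\in V_a$, write $R_i=\sum_{j\in V_b}W_{ij}$ and $P_{k,i}=\sum_{j\in V_b}W_{ij}^k$. Put $F=\sum_iP_{2,i}$. Over the edges of this cell,

$$\sum_eW_e^2=\Big(\sum_eW_e\Big)^2-\sum_{e\ne f}W_eW_f.\tag{10}$$

Two distinct edges form a wedge or a disjoint pair. Hence $F\le C(\kappa^2n^3+\kappa n^{5/2}+\kappa n^3)$, which gives $w^2\le C\kappa n$.

The wedge sum is $\sum_iR_i^2-F$, so $d_2^2\le C(\kappa n^{-1/2}+w^2/n)$. Since $w\le1$, both bounds on $d_2$ follow.

The four-edge star sum at center $i$ is

$$R_i^4-6R_i^2P_{2,i}+3P_{2,i}^2+8R_iP_{3,i}-6P_{4,i}\ \ge\ R_i^4/2-CP_{2,i}^2,$$

where we used $|P_{3,i}|\le P_{2,i}^{3/2}$ and $P_{4,i}\le P_{2,i}^2$. Also $\sum_iP_{2,i}^2\le nF\le C\kappa n^4$. Thus $\sum_iR_i^4\le C\kappa n^{9/2}$, which is the bound on $d_4$.

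Finally, $(n_an_b)^2\|W_{ab}\|_{S_4}^4=\sum_{i,i'\in V_a}\sum_{j,j'\in V_b}W_{ij}W_{i'j}W_{i'j'}W_{ij'}$. The injective terms sum to at most $C\kappa n^4$. The other nonzero terms have $i=i'$ or $j=j'$, and sum to at most $2nF$. $\square$

### A.2 Removing the permutation constraint

Let $g(j)=2\exp(\mathrm i\phi_j)$, where the angles are independent with density $(1+\cos\phi)/(2\pi)$. Then $\mathbb Eg(j)=1$ and $\mathbb Eg(j)^k=0$ for every $k\ge2$. Consequently $\mathbb E_g\prod_ig(x_i)=\mathbf 1\{x\text{ injective}\}$, and

$$t^\circ(H)=\mathbb E_g\,t_g(H).\tag{11}$$

Unlike $t^\circ$, the quantity $t_g$ is multiplicative over components. Random phases serve a related purpose in subgraph sketches (Kane et al., 2012).

**Lemma 8.** *If $\kappa\le1$, there is a random variable $\xi\ge1$ with $\mathbb E\exp(\xi^2/C)\le C$ such that*

$$n\,m(g)^2+d_2(g)^2+n\,d_2(g)^4+\sqrt n\,d_4(g)^4\le C\xi^4\kappa,\tag{12}$$

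$$n\,m(g)^2+n\,d_2(g)^4\le C\xi^2\kappa^{1/4}.\tag{13}$$

*Proof.* The entries of $\tilde g=g-\mathbf 1$ are independent, centered and bounded by 3. Let $k\ge4$. By Hoeffding's inequality, $(W_{ab}\tilde g)(i)$ has $k$th moment norm at most $C\sqrt{k\omega_i/n}$, where $\omega_i=P_{2,i}/n_b$. The averages of $\omega_i$ and $\omega_i^2$ are at most $w^2$. Minkowski's inequality then bounds the $k$th moment norms of $\|W_{ab}\tilde g\|_2$ and $\|W_{ab}\tilde g\|_4$ by $C\sqrt k\,w/\sqrt n$ and $C\sqrt{kw/n}$. Hoeffding's inequality also bounds that of $\langle\tilde g,W_{ab}\mathbf 1\rangle$ by $C\sqrt k\,d_2/\sqrt n$.

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) implies that $y^\top My$ has $k$th moment norm at most $Ck\|M\|_F$, if $M$ has zero diagonal and $y$ has independent, centered, bounded real entries. Apply it to $\operatorname{Re}\tilde g$, $\operatorname{Im}\tilde g$ and their sum. This bounds the $k$th moment norm of $\langle\tilde g,W_{ab}\tilde g\rangle$ by $Ckw/n$.

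There is therefore a sub-Gaussian $\xi\ge1$ such that, for all $a,b$,

$$\|W_{ab}\tilde g\|_2\le\frac{\xi w}{\sqrt n},\quad \|W_{ab}\tilde g\|_4\le\xi\sqrt{\frac wn},\quad |\langle\tilde g,W_{ab}\mathbf 1\rangle|\le\frac{\xi d_2}{\sqrt n},\quad |\langle\tilde g,W_{ab}\tilde g\rangle|\le\frac{\xi^2w}{n}.$$

Together with Lemma 7 this gives (12). We also have the deterministic bounds $\|W_{ab}\tilde g\|_2\le3q$ and $|\langle\tilde g,W_{ab}\tilde g\rangle|\le9q$. Hence $n\|W_{ab}\tilde g\|_2^4\le9\xi^2q^2$ and $n|\langle\tilde g,W_{ab}\tilde g\rangle|^2\le9\xi^2q$. Since $q\le C\kappa^{1/4}$, (13) follows. $\square$

### A.3 Connected graphs

For connected $H$, let $r=|H|-v+1$. Let $\nu=\nu(H)$ be the largest size of an *induced matching*: a set of disjoint edges, no two of which are joined by an edge of $H$. Put

$$\Theta(H)=4^{-v}\,n^{1-\min(r,3)}\,|t_g(H)|^2 .$$

**Lemma 9.** *Let $\kappa\le1$. Every connected $H$ satisfies*

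$$\Theta(H)\le C\{n\,m(g)^2+n\,d_2(g)^4+\kappa\}\,q^{2(\nu-4)_+}.\tag{14}$$

*If $|H|\ge4$, then also*

$$\Theta(H)\le C\xi^8\kappa^2\,q^{2(\nu-4)_+}.\tag{15}$$

*Proof.* We establish the following bounds. In proving them we suppress the factor of at most 2 contributed by each vertex weight.

| Row | Shape of $H$ | Bound on $2^{-v}\lvert t_g(H)\rvert$ |
|---|---|---|
| 1 | any | $q^\nu$ |
| 2 | single edge | $m(g)$ |
| 3 | tree with at least 2 edges | $d_2(g)^2q^{(\nu-2)_+}$ |
| 4 | path with at least 4 edges | $d_2(g)^2q^2$ |
| 5 | tree with 3 leaves and at least 4 edges | $d_4(g)^2d_2(g)\,q$ |
| 6 | tree with at least 4 leaves | $d_4(g)^4$ |
| 7 | triangle | $q^2$ |
| 8 | $r=1$, triangle with pendant trees | $q^2d_2(g)$ |
| 9 | $r=1$, cycle of length at least 4 | $q^4$ |
| 10 | $r=2$ | $q^2w$ |
| 11 | $r\ge3$ | $w^2$ |

*Rows 1–3.* Condition on all vertices outside an induced matching. The expectation factors over the matching edges. Each factor has the form $\langle f,W_{ab}f'\rangle$ with $|f|,|f'|\le1$, and so is at most $q$. This proves row 1, and row 2 is the definition of $m(g)$.

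For row 3, first integrate out two leaves. Each leaves a factor $W_{ab}g$ at its neighbor. Discard the at most two matching edges that contain these neighbors, and integrate the other matching edges as before. Cauchy–Schwarz bounds the two leaf factors by $d_2(g)^2$.

*Rows 4–6.* For a path, integrate both ends and use the operator norm on the interior edges. A tree with three leaves consists of three paths from a center. Integrating each path toward the center gives three functions with $L^4$ norm at most $d_4(g)$. One path has at least two edges, so its function has $L^2$ norm at most $q\,d_2(g)$. Hölder's inequality gives row 5. For row 6, integrate four leaves and apply Hölder's inequality.

*Rows 7–10.* Integrate out all pendant trees. What remains is a core of minimum degree at least two, with bounded vertex weights. Integrating a degree-two vertex of the core produces a kernel $W_{ab}\operatorname{diag}(f)W_{bc}$. Its $L^2$ norm is at most $q^2$, by Hölder's inequality for Schatten norms. This proves row 7.

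In row 8, one triangle vertex carries a weight with $L^2$ norm at most $d_2(g)$. Integrate a different triangle vertex and apply Cauchy–Schwarz. In row 9, the expectation is the trace of a product of at least four operators $W_{ab}$ and bounded multipliers, so Schatten–Hölder gives $q^4$. In row 10, the core has average degree below three and hence a vertex of degree two. Integrate it, and apply Cauchy–Schwarz against a remaining edge.

*Row 11.* Apply Cauchy–Schwarz to any two edges.

For trees, (14) follows from rows 2 and 3. For $r\ge1$ it follows from row 1 when $\nu\ge4$. Otherwise it follows from rows 7–11, using $d_2(g)\le2$ and $q^4+w^4/n^2\le C\kappa$.

For (15) with $\nu\ge4$, rows 3 and 1 bound $\Theta(H)$ by $q^{2(\nu-4)}$ times $nd_2(g)^4q^4$ or $q^8$. For $\nu<4$, rows 4–6 and 8–11 bound $\Theta(H)$, respectively, by

$$nd_2(g)^4q^4,\quad \sqrt n\,d_4(g)^4\cdot\sqrt n\,d_2(g)^2q^2,\quad nd_4(g)^8,\quad q^4d_2(g)^2,\quad q^8,\quad \frac{q^4w^2}{n},\quad \frac{w^4}{n^2}.$$

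Each is at most $C\xi^8\kappa^2$ by Lemma 7 and (12). $\square$

**Lemma 10.** *There is an absolute constant $C_0$ with the following property. For $\Lambda\ge1$, $\beta=\exp(-C_0\Lambda)$ and $\theta=\beta/\Lambda$,*

$$\sum_{H\text{ connected},\ v(H)\le\theta n}(\Lambda/n)^{|H|}\,n^{\min(r,3)-1}\,\beta^{\nu(H)}\le\exp(C\Lambda).$$

*Proof.* A tree with $\ell$ non-leaf vertices has an induced matching of size at least $\ell/3$. To see this, root the tree and join each non-leaf vertex to one of its children. Keep the edges whose parent has depth in the most frequent residue class modulo 3.

A connected $H$ is a spanning tree plus $r$ edges. Each added edge forces the removal of at most one matching edge, so $\nu(H)\ge\ell/3-r$. Put $y=v^2/(\theta n)\le v$. For a fixed tree, the sum over added edges is at most

$$\sum_{r\ge0}n^{\min(r,3)}\frac{y^r}{r!}\le\exp(y)\sum_{j=0}^3(ny)^j\le4v^6\theta^{-3}\exp(v).$$

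By Prüfer coding, at most $2^v(\ell+1)^v$ trees on $v$ given vertices have $\ell$ non-leaf vertices. Moreover $n^{-1}\binom nv(\Lambda/n)^{v-1}\le\Lambda^v/v!$. For an absolute constant $C_1$, the whole sum is thus at most

$$4\theta^{-3}\sum_{\ell\ge0}\beta^{\ell/3}\exp\{C_1\Lambda(\ell+1)\}.$$

Take $C_0=3(C_1+1)$. $\square$

### A.4 Graphs with many edges

We use the inequality of Carlen et al. (2006). If $\pi$ is a uniform bijection between two finite sets and $F_i\ge0$, then $\mathbb E\prod_iF_i(\pi i)\le\prod_i\|F_i\|_2$, with norms under the uniform probability measure.

**Lemma 11.** *If $2\lambda q\le1$, then $\sum_H2^{|H|}\bar A_H^2\le\exp\{12\lambda\exp(12\lambda)\,qn\}$.*

*Proof.* Since $|W_{ij}|\le\min\{1,nq\}$, we have $2A_e^2\le2\lambda q\le1$. The factors below are therefore nonnegative, and

$$\sum_H2^{|H|}\bar A_H^2=\mathbb E_\pi\prod_e(1+2A_eA_{\pi e})\le\mathbb E_\pi\exp\Big(\frac{2\lambda}n\sum_{i<j}W_{ij}W_{\pi i,\pi j}\Big).$$

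Choose a uniformly random set $L$ containing $\lceil n_a/2\rceil$ vertices from each group. It separates $i$ from $j$ with some probability $c_{ij}\ge1/3$. The exponent is the average over $L$ of $\sum_{i\in L}f_i(\pi i)$, where

$$f_i(x)=\frac{2\lambda}n\sum_{j\notin L}\frac{W_{ij}W_{x,\pi j}}{c_{ij}} .$$

By Jensen's inequality it suffices to treat a fixed $L$. Condition on $\pi$ outside $L$. Then $|f_i|\le6\lambda$. On $V_a$ we have $f_i=\sum_b(n_b/n)W_{ab}\varphi_b$ with $|\varphi_b|\le6\lambda$, so $\|f_i\|_2\le6\lambda q$.

Independently across groups, $\pi$ maps $L\cap V_a$ uniformly onto a fixed set containing at least half of $V_a$. The average of $\exp(2f_i)$ over this set is at most $1+24\lambda\exp(12\lambda)q$. Apply the Carlen–Lieb–Loss inequality in each group. $\square$

### A.5 Completing the proof

Since $h^2\le2$, we may assume $\kappa\le\exp(-C_*\lambda)$ for a large constant $C_*$. The motifs contribute exactly $\kappa^2$ to (7). Every other $H$ has at least three edges, and is either disconnected or connected with at least four edges.

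Suppose first that $w^2\le n^{-5}$. By Jensen's inequality, $\sum_{|H|=k}\bar A_H^2\le(\sum_eA_e^2)^k/k!$, and $\sum_eA_e^2\le\lambda nw^2\le\lambda$. The non-motifs thus contribute at most

$$\exp(\lambda)(\lambda nw^2)^3\le\exp(\lambda)\lambda^3w^4/n^2\le\exp(C\lambda)\kappa^2 .$$

Now suppose that $w^2>n^{-5}$, so that $\kappa\ge cn^{-6}$ by Lemma 7. Put $\Lambda=16\exp(4)\lambda$, and take $\beta,\theta$ from Lemma 10. For large $C_*$, the bound $q\le C\kappa^{1/4}$ ensures

$$q^2\le\beta,\qquad 2\lambda q\le1,\qquad 12\lambda\exp(12\lambda)q\le\theta/20 .$$

Lemma 11 gives

$$\sum_{|H|>\theta n/2}\bar A_H^2\le2^{-\theta n/2}\exp(\theta n/20)\le\exp(-\theta n/4)\le C(\theta n)^{-12}\le\exp(C\lambda)\kappa^2 .$$

The remaining graphs have $v\le\theta n$. By (8) and (11), $\bar A_H^2\le\mathbb E_gz(H)$, where

$$z(H)=(\lambda/n)^{|H|}\exp(2v)\,|t_g(H)|^2$$

is multiplicative over components. For connected $H$, the inequality $v\le2|H|$ gives $z(H)\le(\Lambda/n)^{|H|}n^{\min(r,3)-1}\Theta(H)$. Also $q^{2(\nu-4)_+}\le\beta^{\nu-4}$.

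Let $S$ be the sum of $z(H)$ over connected graphs with $v\le\theta n$, and let $S'$ be the part with $|H|\ge4$. Lemmas 8–10 yield

$$S\le\exp(C\lambda)\min\{\xi^4\kappa,\ \xi^2\kappa^{1/4}\},\qquad S'\le\exp(C\lambda)\xi^8\kappa^2 .$$

Disconnected graphs contribute at most $\sum_{k\ge2}S^k/k!\le S^2\exp(S)$. The remaining part of (7) is therefore at most

$$\mathbb E_g\{S'+S^2\exp(S)\}\le\exp(C\lambda)\,\kappa^2\ \mathbb E\Big[\xi^8\exp\big\{\exp(C\lambda)\kappa^{1/4}\xi^2\big\}\Big].$$

The constants here do not depend on $C_*$. For large $C_*$ the last expectation is bounded, because $\xi$ is sub-Gaussian. $\square$

## B MOTIF VARIANCES AND LOCALIZATION

**Lemma 12.** *For connected motifs, $\operatorname{Var}_Q\Psi_O\le C\lambda^4$. Overall, $\operatorname{tr}\operatorname{Cov}_Q\Psi\le C\lambda^4(1+\kappa^2)$.*

*Proof.* Under $Q$, the $Z_e-A_e$ are independent and centered. Their variances are at most $1+|A_e|/\sigma_e\le3\lambda$, since $\sigma_e^2\ge1/(2n)$. Hence

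$$\operatorname{Var}_Q\Psi_O\le\frac1{|O|}\sum_{G\ne\emptyset}(3\lambda)^{|G|}\Big(\sum_{H\in O,\,H\supseteq G}A_{H\setminus G}\Big)^2 .$$

Suppose $G$ omits $f$ vertices and $j$ edges of the motif. There are at most $Cn^{v-f}$ such $G$, and each inner sum has modulus at most $Cn^f(\lambda/n)^{j/2}$. These terms contribute at most $C\lambda^4n^{f-j}$. For a connected motif, $f\le j$.

The only case with $f>j$ is that $G$ is one of two disjoint edges. The inner sum is then a cell sum of $A$ with $O(n)$ terms deleted, so its modulus is at most $C(n\kappa+\sqrt{\lambda n})$. These terms contribute at most $C\lambda^2(1+\kappa^2)$. $\square$

### B.1 Proof of the lower bound in Theorem 1

Assume $\kappa>0$, and let $f=\Psi^\top\mathbb E_Q\Psi/\kappa$. This function is invariant. Cauchy–Schwarz and Lemma 12 give

$$\kappa^2=\Big\{\sum_yf(y)(\bar Q-P)(y)\Big\}^2\le2h^2(\mathbb E_Pf^2+\mathbb E_Qf^2)\le C\lambda^4(1+\kappa^2)h^2.\tag{16}$$

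This proves the bound. $\square$

### B.2 Proof of Theorem 2

**Part (a).** An invariant procedure has the same output law when $Q$ is replaced by $\bar Q$. For two admissible locations $u$ apart, the resulting sequence laws have squared Hellinger distance at most $uh^2\le1/4$. Their total variation distance is at most $1/2$. The events $|\hat\tau-\tau|<u/2$ for the two locations are disjoint, so one of them fails with probability at least $1/4$ under its own location.

**Part (b).** We first record the effect of recentering. Regard $\Psi_O$ as a polynomial in $z\in\mathbb R^D$, and let $b$ be constant on cells. Every nonempty edge subset of a motif is a motif. Expanding products therefore gives

$$\Psi_O(z+b)=\sum_{O'}c_{OO'}\Psi_{O'}(z),\qquad |c_{OO'}|\le C(n\|b\|_\infty)^{j},\tag{17}$$

where $O'$ ranges over orbits obtained by deleting $j\ge0$ edges, and $\Psi_\emptyset=1$. Indeed, if the deletion removes $f\le2j$ vertices, there are at most $Cn^f$ ways to restore them, and the normalizations contribute at most $Cn^{-f/2}$.

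Let $T_0=\lfloor\eta T/2\rfloor$. The claim is trivial if $T_0=0$ or $u>T$. Estimate each baseline cell probability from the first $T_0$ snapshots. By Chebyshev's inequality, with probability at least $1-C/T$, all errors are at most $\sigma_e/n$. The estimated standard deviations are then within a factor 2 of the true ones.

Let $X_t$ be the encoder of $Y_t$ computed with these estimates. It is a function of the ordinary motif counts. By (17), applied to $b$ and $-b$, it is an affine image of $\Psi$ whose linear part and its inverse have bounded norms. Condition on the first $T_0$ snapshots. The two means $\mu_1,\mu_2$ of $X_t$ are at a distance $\hat\kappa\in[c\kappa,C\kappa]$. Both covariance traces are at most $V=C\lambda^4(1+\kappa^2)$.

Let $\hat\mu_1$ average the next $T_0$ snapshots and $\hat\mu_2$ the last $T_0$. Define

$$\hat\tau=\mathop{\arg\min}_{2T_0\le k\le T-T_0}\ \sum_{t=2T_0+1}^k(\hat\mu_2-\hat\mu_1)^\top\Big(X_t-\frac{\hat\mu_1+\hat\mu_2}2\Big).$$

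With probability at least $1-CV/(T\hat\kappa^2)$, both estimated means are within $\hat\kappa/8$ of their targets. Conditionally, the summands are then independent with variance at most $2\hat\kappa^2V$. Their means are at most $-\hat\kappa^2/5$ before the change and at least $\hat\kappa^2/5$ after it.

An error in $[2^iu,2^{i+1}u)$ forces a centered partial sum starting at $\tau$, of length at most $2^{i+1}u$, to reach $2^iu\hat\kappa^2/5$ in modulus. By Kolmogorov's maximal inequality this has probability at most $CV/(2^iu\hat\kappa^2)$. Sum over $i\ge0$, add the two earlier failure probabilities, and use $u\le T$. $\square$

## C PROOFS OF THE CONSEQUENCES

### C.1 Proof of Proposition 4

Write $t=t_{\mathbf 1}$. If $H$ is a motif with at least two edges, then

$$|t^\circ(H)-t(H)|\le Cw^2/n.\tag{18}$$

Indeed, each collision $x_i=x_j$ has probability $1/n$. Given the collision, Cauchy–Schwarz on two edges bounds the expected absolute product by $w^2$.

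By (9), replacing $t^\circ$ with $t$ in the connected motifs introduces squared errors of order at most $w^4/n\asymp J_0$. The edge, wedge, triangle and four-cycle then give the four terms of $J$. For the other trees, integrating two leaves gives $|t(H)|\le d_2^2=t(\text{wedge})$. By (10), the disjoint pair contributes at most

$$C\lambda^2\{(nm^2)^2+t^\circ(\text{wedge})^2+w^4/n^2\}.\tag{19}$$

This proves the first claim.

If $A\mathbf 1=0$, then $m=0$, so no truncation at 1 is needed. Also $t^\circ(\text{wedge})=-w^2/n$, so $\kappa^2$ is at least of order $J_0$. The second claim follows. $\square$

### C.2 Proof of Proposition 3

Divide the vertices into $k$ equal hidden blocks indexed by $\mathbb Z_k$. Let $W_{ij}$ be the Legendre symbol of the difference of the block indices. This symmetric matrix has zero diagonal and zero row sums. Its nonzero operator eigenvalues are $\pm k^{-1/2}$, each with multiplicity $(k-1)/2$.

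Thus $t$ vanishes on trees and on the triangle, and $t(\text{four-cycle})\le1/k$. By (18) and (19), only the four-cycle contributes to $\kappa^2$ in the limit. Hence $\limsup\kappa^2\le\lambda^4/k^2=\lambda^4\exp(-\lambda/32)$.

Put $B=\sum_eA_e^2\ge\lambda n/4$. Consider the invariant test that rejects when $\max_\pi\sum_eA_{\pi e}Z_e>B/2$. There are at most $k^n$ distinct relabelings of $A$. By Hoeffding's inequality, the rejection probability under $P$ is at most $k^n\exp(-B/8)\le k^{-n}$. Under $Q$, the term for the identity has mean $B$ and variance at most $B$, so the test rejects with probability tending to one. Therefore $h^2\to2$. $\square$

### C.3 Proof of Corollary 5 and Table 1

Here $w^2=\delta^2/\{\lambda np(1-p)\}$. Lemma 7 gives $\kappa\ge c\,w^2/n$ for every change in the class. Theorem 2(b) and the trivial error bound $T$ give the upper bound.

For the lower bound, put $\alpha=\delta/\sqrt{2Dp(1-p)}$ and draw $A_e=\pm\alpha$ independently and uniformly. A motif with $j$ edges has $\mathbb E\Psi_O(A)^2=\alpha^{2j}$. Some realization therefore has $|\Psi_O(A)|\le3\alpha^j$ for all eight motifs. Its mean entry has modulus at most $3\alpha/\sqrt D$.

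Subtract this mean, and rescale by a factor of at most 2 to restore the jump $\delta$. The edge coordinate now vanishes. By (17), every other coordinate is $O(\alpha^2)$, so $\kappa^2\le C\alpha^4$. All entries have modulus at most $4\alpha$. The conditions $\delta^2\le cnp$ and $p\ge1/n$ ensure (3) and valid probabilities. Theorem 2(a) completes the proof.

This pattern gives the last row of Table 1. In the first two rows, $J$ is of order $ns$ and $ns^2$, and dominates $J_0\asymp s^2/n$. In the next two, degrees are preserved and $J$ is of order $s^3$ and $s^4/k^2$. Apply Proposition 4 and Theorem 2. $\square$

### C.4 Proof of Corollary 6

Condition on the latent positions and take $W_{ij}=U(x_i,x_j)$ for $i\ne j$. The unconditional graph law is exchangeable, so it is the average of the corresponding laws $\bar Q$. Convexity and Theorem 1 give $h_U^2\le\exp(C\lambda)\,\mathbb E\min\{1,\kappa^2\}$.

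For a motif $H$, the quantity $(n/\lambda)^{|H|/2}\bar A_H$ is a bounded U-statistic with mean $t(H,U)$. Its variance is at most $C(\zeta/n+n^{-2})$. Here $\zeta\le1$ is the largest second moment of the conditional expectation of $\prod_{ij\in H}U(x_i,x_j)$ given one position.

For a tree, integrate a leaf other than the conditioned vertex. This gives $\zeta\le t(\text{wedge},U)\le J(U)+1/n$. Trees with at least two edges also satisfy $|t(H,U)|\le t(\text{wedge},U)$. By (9), the connected motifs contribute at most $C\lambda^4\{J(U)+1/n\}$ to $\mathbb E\kappa^2$. After truncation at 1, (19) bounds the disjoint pair by $C\lambda^2$ times the sum of $n^{-2}$ and the edge and wedge contributions. This proves the upper bound.

For the lower bound, choose the motif with the largest term in $J(U)$. Its coordinate $\Psi_O$ has squared mean at least $cJ(U)$. Its conditional variance is at most $C\lambda^4$ by Lemma 12. Its conditional mean has variance at most $C\lambda^4$ by the U-statistic bound. The Cauchy–Schwarz argument in (16) gives the claim. $\square$
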